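# Sharp Thresholds for Planted Hypergraph Partitioning and the Price of Clique Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform hypergraphs are commonly partitioned by averaging the affinity tensor down to a matrix. We determine what this reduction costs in the planted partition model with up to $n^{1-\epsilon}$ clusters. Let $s$ be the cluster size, $d$ the mean degree, and $a$ the part of the degree due to planted edges. We prove that the computational threshold is $a=d^{\theta}$, where $\theta=\min\{1/2,\log s/\log n\}$. Above it a polynomial time algorithm succeeds, and below it all polynomials of degree $n^{\Omega(1)}$ fail. The result covers every edge size and all densities. At bounded degree it gives the exact constant, which for more than $\sqrt n$ clusters appears to be new even for graphs. We then find the threshold for each lower-order average of the tensor. With at most $\sqrt n$ clusters, the matrix attains the same exponent as the full tensor. With polynomially more clusters and $d=n^\beta$, one must keep a tensor of order $\lceil\beta\rceil+1$, and every further contraction loses a polynomial factor.

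## 1. Introduction

Higher-order clustering starts from affinities among $m$ points at a time. Yet many of its algorithms discard most of this information in their first step, by summing the affinity tensor over all but two indices. Agarwal et al. (2006) showed that several hypergraph Laplacians amount to such a reduction. Ghoshdastidar & Dukkipati (2015) expressed a range of higher-order methods as one tensor trace maximization problem, and identified clique averaging as the relaxation that fixes $m-2$ modes to constant vectors. They proved this relaxation consistent in a planted model with a slowly growing number of clusters. In their line clustering experiment, however, a method that retains the tensor had the smallest error.

Two questions are left open. How many clusters, and how weak a signal, can an efficient algorithm handle? And does it ever need the tensor? The second question has an easy answer in parity-like models, where pairwise averages carry no signal. In the planted partition model, averages of every order carry signal, and the answer is less clear.

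This paper answers both questions, with hardness understood in the sense of low-degree polynomials. Our first result is a single threshold, valid from bounded degree to constant edge density. For up to $\sqrt n$ clusters it is the Kesten–Stigum bound, and for more clusters it is strictly lower. For graphs it confirms, with the exact constant, the threshold proposed by Chin et al. (2025).

Our second result gives the threshold when only $h$ modes of the tensor are kept, for every $2\le h\le m$. In terms of exponents, clique averaging is optimal exactly when there are at most $\sqrt n$ clusters or the degree is at most $n$. In all other cases the orders form a strict hierarchy. The entries of an averaged tensor are dependent and non-Gaussian, so this part requires a new inequality for polynomials of linear sketches of Bernoulli variables.

## 2. Planted Partitions with Many Clusters

### 2.1. The Model

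We use the planted model of Ghoshdastidar & Dukkipati (2015) with a common density gap and random classes. Fix $m\ge2$. The vertices $1,\dots,n$ receive independent uniform labels $\sigma_1,\dots,\sigma_n\in\{1,\dots,k\}$. For a vertex set $S$, let $X_S$ indicate that all labels in $S$ agree. Given the labels, the affinities $\mathbf W_e$ of the $m$-sets $e$ are independent Bernoulli variables with means $P_e=q+pX_e$. Put

$$s=\frac nk,\qquad a=\frac{p\,s^{m-1}}{(m-2)!},\qquad b=\frac{q\,n^{m-1}}{(m-2)!},\qquad d=a+b,\qquad \theta=\min\Big\{\frac12,\frac{\log s}{\log n}\Big\}.$$

Asymptotically, $d$ is the mean degree of the clique expansion and $a$ is its planted part. We fix $\epsilon\in(0,1/2)$ and assume throughout that

$$k\ge2,\qquad s\ge n^\epsilon,\qquad d\ge1+\epsilon,\qquad p>0,\qquad p+q\le\tfrac12 .$$

Algorithms are given $k,p,q$, and $n$ is large. The letters $C,c$ denote positive constants that depend only on fixed parameters and may change between lines. By Chernoff's bound, all classes have size $(1\pm s^{-1/3})s$ with probability $1-n^{-\omega(1)}$. We then call the labels *balanced*. An algorithm is *consistent* if, with probability tending to one, its output agrees with the planted partition after deleting $o(n)$ vertices.

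**Definition 1** (Marginal tensor)**.** *For $2\le h\le m$, the order-$h$ marginal has entries $A^{(h)}_S=\sum_{e\supseteq S}\mathbf W_e$, where $|S|=h$.*

Up to scaling, $A^{(h)}=\mathbf W\times_{h+1}1_n^T\cdots\times_m1_n^T$. Thus $A^{(m)}=\mathbf W$, and $A^{(2)}$ is the clique averaged matrix.

**Definition 2** (Low-degree correlation)**.** *Let $x=X_{\{1,2\}}$ and $\bar x=x-1/k$. Then*

$$\mathrm{Corr}_D^{(h)}=\sup_f\frac{\mathsf E[f\bar x]}{\sqrt{\mathsf E f^2\;\mathsf E\bar x^2}},$$

*where $f$ ranges over polynomials of degree at most $D$ in the entries of $A^{(h)}$.*

If this quantity vanishes, no such polynomial estimates $x$ asymptotically better than a constant does. This is the standard evidence of hardness for estimation problems (Schramm & Wein, 2022). It is not a proof against all polynomial time algorithms, and it is known to mispredict in some other problems (Jia & Vijayaraghavan, 2026). Note that $\mathsf E\bar x^2\ge1/(2k)$.

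### 2.2. The Thresholds

**Theorem 3.**

*(a) If $a\ge d^{\theta+\epsilon}$, there is an estimator $f$, computable in randomized polynomial time and of degree $O(\log n)$ in $\mathbf W$, such that*

$$\mathsf E[f\mid\sigma_1,\sigma_2]=x,\qquad \mathsf E(f-x)^2\le Cd^{-c}/k .$$

*Its squared correlation with $x$ is therefore at least $1/(1+2Cd^{-c})$. If also $d\to\infty$, then Algorithm 1 below is consistent.*

*(b) If $a\le d^{\theta-\epsilon}$, then $\mathrm{Corr}_D^{(m)}\le n^{-\epsilon/4}$ for all $D\le n^{\epsilon/50}$.*

**Theorem 4.** *Suppose $a=n^{\alpha+o(1)}$ and $d=n^{\beta+o(1)}$ with $\beta>0$, and that $\theta$ converges. Denote its limit again by $\theta$. For $2\le h\le m$, let*

$$\alpha_h=\theta\beta+\Big(\frac12-\theta\Big)\max\{\beta-h+1,\,0\}.$$

*(a) If $\alpha>\alpha_h$, there is a consistent polynomial time algorithm that reads only $A^{(h)}$.*

*(b) If $\alpha<\alpha_h$, there is $\delta>0$ such that $\mathrm{Corr}^{(h)}_D\to0$ for $D\le n^\delta$.*

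**Corollary 5.** *If $\theta=1/2$, then $\alpha_2=\dots=\alpha_m$. If $\theta<1/2$, then $\alpha_h$ decreases strictly until $h=\lceil\beta\rceil+1$ and equals $\alpha_m$ from there on.*

**Example 1.** Let $a$ and $d>1$ be constants, and let $k=n^{\rho+o(1)}$ with $0<\rho<1$. With $\lambda=a/d$, the threshold is exactly $d\lambda^{\min\{2,1/\rho\}}=1$.

**Example 2.** Let $q>0$ be constant and $k\le\sqrt n$, which includes the growth rate in Corollary 6 of Ghoshdastidar & Dukkipati (2015). The critical gap is $p=(k/\sqrt n)^{m-1}n^{o(1)}$, and the clique averaged matrix attains it.

**Example 3.** Let $m=3$, $k=n^{3/4}$ and $q=n^{-1/3}$. The tensor yields the partition in polynomial time when $p\ge n^{-1/12+\epsilon}$. Low-degree polynomials of the clique averaged matrix fail even when $p=1/4$.

## 3. Relation with Existing Results

**Spectral methods.** Ghoshdastidar & Dukkipati (2017) extended their analysis to sparse and sampled hypergraphs. For fixed $k$, the Kesten–Stigum threshold $a^2=d$ was predicted by Decelle et al. (2011) for graphs and by Angelini et al. (2015) for hypergraphs. Hypergraph algorithms reaching it are due to Pal & Zhu (2021), Stephan & Zhu (2022) and Fernandez et al. (2026).

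**Graphs with many clusters.** This is the closest work. Sohn & Wein (2025) proved low-degree hardness below the Kesten–Stigum bound, and Chin et al. (2025) extended it to $k\ll\sqrt n$. For $k\gg\sqrt n$, the latter authors beat that bound in sparse graphs and proposed the curve in Example 1. Carpentier et al. (2025a; 2025b) supported this curve across densities, with a low-degree lower bound and with motif counting algorithms. Their lower bound needs a margin that grows with $D$, so it does not locate the threshold at bounded degree. To our knowledge, Theorem 3 is the first to do so, and the first threshold beyond $\sqrt n$ clusters for $m\ge3$.

**Dense subgraphs.** For $\theta<1/2$, the threshold reads $\log a/\log s=\log d/\log n$. This is the log-density criterion of Bhaskara et al. (2010). Dhawan et al. (2025) established it for low-degree detection of a single dense subhypergraph.

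**Hypergraph reduction.** Kim et al. (2018) and Gaudio & Joshi (2023) study exact recovery of two classes from $A^{(2)}$ at logarithmic degree, where the issue is a constant factor. Bresler et al. (2024) ask when a sparse hypergraph can be rebuilt from its projection. Alaluusua & Vinay Kumar (2026) recover a planted clique from $A^{(2)}$ at the usual $\sqrt n$ scale. We know of no earlier hierarchy like Corollary 5 in the planted partition model.

**Techniques.** Our estimator follows the path counts of Hopkins & Steurer (2017) and the motif counts of Carpentier et al. We obtain the motif from a minimality argument that works at every scale. The dual certificate in Section 5.1 is that of Sohn & Wein. The additional step is to interpolate between two lower bounds on its normalizer, which correspond to the two variance terms in Carpentier et al. (2025a). Section 5.2 carries the Gaussian cumulant bound of Schramm & Wein (2022) over to sketches of Bernoulli data.

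## 4. Partitioning by Counting Patterns

### 4.1. The Proposed Method

We identify a hypergraph $F$ with its edge set and write $V(F)$ for its vertices. Its *rank* $r(F)$ is the number of vertices minus the number of components. The rank is submodular, and $X^F=\prod_{e\in F}X_e$ has mean $k^{-r(F)}$.

The *excess* of an $m$-uniform $F$ is $\mathrm{ex}(F)=(m-1)|F|-r(F)$. It equals the cycle rank of the vertex–edge incidence graph. Paths and cycles refer to this graph, and their length is the number of hyperedges they use. Isolated vertices affect neither rank nor excess.

**Definition 6** (Pattern)**.** *In a hypergraph with two distinct roots, a vertex is private if it is not a root and lies in just one edge. A pattern is a connected uniform hypergraph that contains both roots and has at least two non-private vertices in every edge.*

The *skeleton* of a pattern is its incidence graph without the private vertices. Its *branch nodes* are the roots and the nodes of degree at least three. They cut the skeleton into paths, possibly closed, called *threads*. A pattern of excess zero has one thread and is called a *loose path*.

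**Lemma 7.** *A pattern of excess $y$ has at most $2y$ branch nodes besides the roots, and at most $3y+1$ threads.*

*Proof.* In the skeleton, $\sum(\deg-2)=2y-2$. Each root contributes at least $-1$, and every other node at least $0$. This gives the first claim. The number of threads is the number of branch nodes plus $y-1$. ∎

For many clusters we need patterns with about $L$ edges per independent cycle and no denser part.

**Lemma 8.** *Fix $h\ge2$ and $g\ge1$. For every $L\ge(1+\epsilon)/(h-1)$ there is an $h$-uniform pattern $H$, with excess bounded independently of $L$, such that*

1. *$|H|/L\le\mathrm{ex}(H)\le|H|/L+h$;*
2. *$\mathrm{ex}(J)\le|J|/L$ for all $J\subsetneq H$;*
3. *all cycles are longer than $g$, and the roots are at distance at least $gL$.*

*It can be found in time $2^{O(L)}$.*

*Proof.* Let $\rho=(h-1)/(1+\epsilon)$. There are uniform hypergraphs with arbitrarily large girth and ratio of edges to vertices (Erdős & Hajnal, 1966). So fix $H_0$ with girth at least $(6h+6)g$ and $\mathrm{ex}(H_0)\ge\rho|H_0|$.

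Let $i=\lfloor(\rho L-1)/h\rfloor\ge0$. For each incidence $u\in e$, replace $u$ in $e$ by a new vertex joined to $u$ by a loose path of length $i$. If $i=0$, change nothing. The result $H_1$ has the same excess as $H_0$, and

$$|H_1|=(1+hi)|H_0|\le L\,\mathrm{ex}(H_1).$$

Cycle lengths are multiplied by $1+2i\ge L/(2h+2)$, so the girth is at least $3gL$.

By exhaustive search, take a minimal nonempty $H\subseteq H_1$ with $|H|\le L\,\mathrm{ex}(H)$. Minimality gives property 2. Property 1 follows because deleting an edge lowers the excess by less than $h$. Minimality also shows that $H$ is connected and that every edge lies on a cycle. Hence $H$ is a pattern for any choice of roots. Choose two opposite vertices of a shortest cycle. Such a cycle has no shortcut, which gives property 3. ∎

Let $\chi(J)=1$ if $J$ joins the roots, and $\chi(J)=0$ otherwise. The three properties imply

$$\mathrm{ex}(J)+\chi(J)\le\Big(1+\frac{h+1}g\Big)\frac{|J|}L\quad\text{for } J\subseteq H,\tag{1}$$

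$$0<|H|-|G|\le L\,\big(\mathrm{ex}(H)-\mathrm{ex}(G)\big)\quad\text{for } G\subsetneq H.\tag{2}$$

Write $\phi_F=\prod_{e\in F}(\mathbf W_e-q)$. For an $m$-uniform pattern $H$ with $\ell$ edges and $v$ vertices, define

$$f_H=k^{v-2}p^{-\ell}\;\underset{\iota}{\mathrm{avg}}\;\phi_{\iota(H)},$$

where $\iota$ ranges over injections of $V(H)$ into $\{1,\dots,n\}$ that send the roots to $1,2$. Since $\mathsf E[\phi_F\mid\sigma]=p^{|F|}X^F$ and $H$ is connected, we have $\mathsf E[f_H\mid\sigma_1,\sigma_2]=x$.

---

**Algorithm 1** Hypergraph Partitioning by Pattern Counting

**input** Affinity tensor $\mathbf W$; parameters $k,p,q$.

1. If $\theta=1/2$, let $H$ be a loose path of length $\lceil\log s/(\epsilon\log d)\rceil$. Otherwise take $H$ from Lemma 8 with $h=m$, $L=\log n/\log d$ and $g=2(m+1)/\epsilon$.
2. For each pair of vertices in place of $1,2$, compute the estimate of $f_H$ in Lemma 10. Link the pair if the estimate is at least $1/2$. Link each vertex to itself.
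3. Draw $\lceil k\sqrt{\log d}\rceil$ pivot vertices independently and uniformly.

**output** Group each vertex with the first pivot linked to it, if there is one.

---

Since $d\ge1+\epsilon$, the pattern has $O(\log n)$ vertices in both cases.

### 4.2. Proof of Theorem 3(a)

For $J\subseteq H$, define

$$\Gamma(J)=\sum_{B\subseteq J}(b/a)^{|B|}\,k^{\mathrm{ex}(H\setminus B)-\mathrm{ex}(H)} .$$

**Lemma 9.** *Let $H$ be a pattern with bounded excess and $O(\log n)$ vertices. Suppose that $\gamma<1$ is bounded away from one and*

$$s^{\mathrm{ex}(J)+\chi(J)}a^{-|J|}\,\Gamma(J)\le2\gamma^{|J|}\quad\text{for all nonempty }J\subseteq H.\tag{3}$$

*Then $\mathsf E(f_H-x)^2\le C(\gamma+s^{-1/2})/k$.*

*Proof.* We have $\mathsf E(f_H-x)^2=\mathsf Ef_H^2-1/k$, so we bound $k\,\mathsf Ef_H^2$.

*Two copies.* Let $F,F'$ be rooted copies of $H$. Let $J$ consist of their $j$ common edges and all their $w$ common vertices, viewed inside $H$ through $F$. Since $0\le\mathsf E[(\mathbf W_e-q)^2\mid\sigma]\le q+pX_e$,

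$$0\le\mathsf E[\phi_F\phi_{F'}]\le p^{2\ell-j}\sum_{B\subseteq J}(q/p)^{|B|}k^{-r((F\cup F')\setminus B)}.\tag{4}$$

Here $r(F\cup F')=2v-w-1$. By submodularity, deleting $B$ lowers this rank by at most

$$r(H)-r(H\setminus B)=(m-1)|B|+\mathrm{ex}(H\setminus B)-\mathrm{ex}(H).$$

As $qk^{m-1}/p=b/a$, we obtain

$$k\,(k^{v-2}p^{-\ell})^2\,\mathsf E[\phi_F\phi_{F'}]\le k^{w-2}p^{-j}\,\Gamma(J).$$

Let $\mathrm{emb}(J)$ count the root-preserving embeddings of $J$ in $H$. For fixed $F$, a uniformly random $F'$ contains $J$ with probability at most $(1+O(v^2/n))\,\mathrm{emb}(J)\,n^{2-w}$. If $J$ has $i$ components without a root, then $w-2=(m-1)j-\mathrm{ex}(J)-\chi(J)+i$. Therefore

$$k\,\mathsf Ef_H^2\le\big(1+O(v^2/n)\big)\sum_J\frac{\mathrm{emb}(J)}{(m-2)!^{\,j}}\;s^{-i}\;s^{\mathrm{ex}(J)+\chi(J)}a^{-j}\,\Gamma(J).\tag{5}$$

*Counting connected overlaps.* By Lemma 7, $H$ has boundedly many threads and branch nodes, and bounded degrees. Consider a connected $K\subseteq H$ with $j$ edges that contains a given vertex $z$. In the skeleton, either $K$ meets every thread in at most two end segments, or it is one interior segment located at $z$. Each segment has at most $2j+1$ nodes. So there are at most $C(j+1)^C$ choices of $K$. It also follows that $K$ has at most $C$ *end edges*, meaning edges with at most one vertex shared with the rest of $K$.

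Next, $K$ has at most $C(m-2)!^{\,j}$ embeddings in $H$ with a prescribed image of $z$. To see this, embed its edges one at a time, starting at $z$, so that each later edge contains a vertex $u$ of an earlier one. Every step has at most $C$ options. Set aside the first step, the steps for end edges, and the steps whose image edge is a branch node or is adjacent to one. Any embedding has at most $C$ such steps. In every other step, the image of $u$ has degree two, so the image edge is forced. A second shared vertex must go to the other non-private vertex of that edge. At most $(m-2)!$ options remain, which proves the bound.

*Summation.* Apply these bounds to each component of $J$. For a component without a root, also choose a base vertex and its image, in at most $v^2$ ways. For given $j\ge1$ and $i$, this yields

$$\sum_J\frac{\mathrm{emb}(J)}{(m-2)!^{\,j}}\le C(j+1)^C(Cv^C)^i .$$

For $j=0$ the sum is at most $v^{2i}$. By (3) and (5),

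$$k\,\mathsf Ef_H^2\le\big(1+O(v^2/n)\big)\sum_{i\ge0}\Big(\frac{Cv^C}s\Big)^i\Big(1+C\sum_{j\ge1}(j+1)^C\gamma^j\Big)\le1+C(\gamma+s^{-1/2}).\qquad∎$$

The next lemma uses color coding (Alon et al., 1995) in the manner of Hopkins & Steurer (2017).

**Lemma 10.** *For $H$ as in Lemma 9, one can compute in polynomial time a randomized estimate $\tilde f$ of degree $\ell$ with $\mathsf E[\tilde f\mid\mathbf W]=f_H$ and $\mathsf E\tilde f^2\le(1+1/n)\,\mathsf Ef_H^2$.*

*Proof.* Color the vertices $3,\dots,n$ uniformly with $v-2$ colors. An injection uses all colors with probability $\pi\ge e^{-v}$. Take $\lceil n/\pi\rceil$ independent colorings, and let $\eta_\iota$ be $1/\pi$ times the fraction in which $\iota$ uses all colors. Define $\tilde f$ by weighting the terms of $f_H$ with $\eta_\iota$. We have $\mathsf E\eta_\iota=1$ and $\mathsf E[\eta_\iota\eta_{\iota'}]\le1+1/n$. The moment claims now follow from the nonnegativity in (4).

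A map of the non-root vertices that uses all colors is injective. By inclusion–exclusion, the sum over such maps is a signed combination of $2^{v-2}$ sums over unrestricted maps into vertex subsets. In each, fix the images of at most $\mathrm{ex}(H)$ vertices so that no cycle remains, and sum over the remaining forest from its leaves. The total time is $2^{O(v)}n^{O(1)}$. ∎

The rounding step is a pivot rule in the spirit of Ailon et al. (2008).

**Lemma 11.** *Let $d\to\infty$. If, with probability tending to one, at most $ns/\log d$ ordered pairs are wrongly linked or unlinked, then the pivot rule of Algorithm 1 is consistent.*

*Proof.* Let $T$ be the number of pivots. A vertex joins the first pivot of its own class unless that class has no pivot or one of its $T$ pair decisions is wrong. Given balanced labels and the stated error bound, the expected fraction of such vertices is at most $(1-\frac1{2k})^T+T/(k\log d)$, which tends to zero. ∎

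It remains to check (3) for the two patterns.

**Case $\theta=1/2$.** All excesses vanish, so $a^{-|J|}\Gamma(J)=(d/a^2)^{|J|}\le d^{-2\epsilon|J|}$. Only $J=H$ joins the roots, and $s\le d^{\epsilon\ell}$. Thus (3) holds with $\gamma=d^{-\epsilon}$.

**Case $\theta<1/2$.** Now $d^L=n$ and $s=n^\theta$, so

$$a^L\ge sn^\epsilon,\qquad (d/a)^L\le kn^{-\epsilon}.$$

Since $a\le s^{m-1}$, the first inequality gives $(m-1)L\ge1+\epsilon$, as Lemma 8 requires. By (1) and the choice of $g$,

$$s^{\mathrm{ex}(J)+\chi(J)}a^{-|J|}\le d^{-\epsilon|J|/2}.$$

To bound $\Gamma(J)\le\Gamma(H)$, group the nonempty sets $B$ by the set $G$ of edges that lie on cycles of $H\setminus B$. Then $\mathrm{ex}(G)=\mathrm{ex}(H\setminus B)$. The set $G$ is determined by a subspace of the binary cycle space of $H$, so there are at most $C$ groups. Within a group, $B\subseteq H\setminus G$. By (2), the group contributes at most

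$$(d/a)^{|H|-|G|}k^{\mathrm{ex}(G)-\mathrm{ex}(H)}\le\big((d/a)^L/k\big)^{\mathrm{ex}(H)-\mathrm{ex}(G)}\le n^{-\epsilon}.$$

Hence $\Gamma(H)\le1+Cn^{-\epsilon}$, and (3) holds with $\gamma=d^{-\epsilon/2}$.

Since $d\le n^{m-1}$, Lemmas 9 and 10 give $\mathsf E(\tilde f-x)^2\le Cd^{-c}/k$ in both cases. Each pair decision is therefore wrong with probability at most $4Cd^{-c}/k$. If $d\to\infty$, Markov's inequality and Lemma 11 give consistency. ∎

### 4.3. Proof of Theorem 4(a)

For $h=m$, use Theorem 3(a). For $h<m$, three cases cover the range $\alpha>\alpha_h$.

**Case 1: $\theta=1/2$.** We use the spectrum of $A=A^{(2)}$, which is a linear function of $A^{(h)}$. Condition on balanced labels. Then $A-\mathsf E[A\mid\sigma]$ is a sum of independent centered symmetric matrices of norm at most $m$, whose expected squares sum to at most $CdI$. The matrix Bernstein inequality (Tropp, 2012) bounds its norm by $C\sqrt{d\log n}$ with probability $1-o(1)$.

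Subtract $q\binom{n-2}{m-2}$ from the off-diagonal entries of $A$ and multiply by $s/a$. Call the result $B$, and let $Y$ be the rank-$k$ matrix with entries $\mathbf 1_{\{\sigma_u=\sigma_v\}}$. For $u\ne v$, we have $\mathsf E[B_{uv}\mid\sigma]=(1+O(s^{-1/3}))Y_{uv}$. Since $\alpha>\beta/2$, it follows that $\|B-Y\|\le n^{-c}s$. The best rank-$k$ approximation $\hat B$ of $B$ satisfies

$$\|\hat B-Y\|_F^2\le8k\|B-Y\|^2\le8n^{1-2c}s.$$

Threshold its entries at $1/2$ and apply Lemma 11.

**Case 2: $\theta<1/2$ and $\alpha>\theta(h-1)$.** Given balanced labels, $A^{(h)}_S$ is a sum of independent Bernoulli variables. Its mean is $q\binom{n-h}{m-h}$, plus a term of order $ps^{m-h}$ if $X_S=1$. The assumptions on $\alpha$ give

$$ps^{m-h}\ge n^c\max\{1,\sqrt{qn^{m-h}}\}.$$

By Bernstein's inequality and a union bound, thresholding recovers every $X_S$ with probability $1-o(1)$. These values determine the partition.

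**Case 3: $\theta<1/2$ and $\theta\beta<\alpha\le\theta(h-1)$.** Here $\beta<h-1$. After decreasing $\epsilon$, take an $h$-uniform pattern $H$ from Lemma 8 with $L=1/\beta$ and a large constant $g\ge m$. Its numbers $\ell$ of edges and $v$ of vertices are bounded. Let $N$ count the injections, with roots sent to $1,2$, that map each edge of $H$ to a set $S$ with $A^{(h)}_S\ge1$. Put

$$Q=s^{v-2}(as^{1-h})^\ell .$$

*Roots in the same class.* Let $U$ be the first $\lceil n/2\rceil$ vertices. With probability $1-n^{-\omega(1)}$, each class has at least $s/3$ vertices outside $U$. Condition on such labels outside $U$. Given also the labels in $U$, the events that some edge meets $U$ exactly in $S$ are independent over $h$-sets $S\subseteq U$. If $X_S=1$, this event has probability at least

$$p'=c\min\{1,ps^{m-h}\}=n^{o(1)}as^{1-h}.$$

So the support of $A^{(h)}$ stochastically dominates an $h$-uniform planted model on $U$ with gap $p'$ and $q=0$. In that model $\Gamma=1$, and the planted degree is $n^{\alpha+o(1)}$. For large $g$, (1) gives (3) with $\gamma=n^{-c}$. By Lemma 9, given $x=1$, we have $N\ge n^{-o(1)}Q$ with probability $1-O(n^{-c})$.

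*Roots in different classes.* Fix balanced labels and a copy of $H$. If the copy is counted, its edges can be split into groups that are covered by distinct edges of $\mathbf W$. A group of $j$ edges spans a set $T$ of $w\le m$ vertices. It has no cycle, as $g\ge m$, so $w-1\ge j(h-1)$. Since $a,d\ge1$, the expected number of edges covering the group is at most

$$C\big(dn^{1-w}+as^{1-w}X_T\big)\le C\prod_{S\text{ in the group}}\big(dn^{1-h}+as^{1-h}X_S\big).$$

Distinct covering edges are independent, and there are boundedly many groupings. So the copy is counted with probability at most $C\prod_{S}(dn^{1-h}+as^{1-h}X_S)$, the product now running over all its edges.

Expand this product, and let $G$ be the set of edges that take the second summand. The term $G=H$ vanishes when $x=0$. Averaging over the labels and using (2) gives

$$\mathsf E\big[N(1-x)\mathbf 1_{\{\text{balanced}\}}\big]\le\frac{CQ}k\sum_{G\subsetneq H}(d/a)^{\ell-|G|}k^{\mathrm{ex}(G)-\mathrm{ex}(H)}\le\frac Qk\,n^{-\eta+o(1)},$$

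where $\eta=\alpha/\beta-\theta>0$. Link a pair when $N\ge n^{-\eta/2}Q$. Each decision is then wrong with probability $O(n^{-c}/k)$, and Lemma 11 applies. ∎

## 5. Limits of Low-degree Methods

### 5.1. Proof of Theorem 3(b)

We prove a bound with a free exponent $t$. The choice $t=2$ gives the Kesten–Stigum condition, and smaller $t$ accommodates more clusters.

**Lemma 12.** *Let $1\le t\le2$, and suppose $2\,m!^2(4mD)^{20}k^t\le n$. Then*

$$\big(\mathrm{Corr}^{(m)}_D\big)^2\le\frac4s\sum_{\ell=1}^D\Big(\frac{a^td^{1-t}}{1-p-q}\Big)^\ell .$$

*Proof.* *A dual certificate.* Let $\nu_e=P_e(1-P_e)$ and $\nu^G=\prod_{e\in G}\nu_e$. The variables

$$\psi_G=\frac{\prod_{e\in G}(\mathbf W_e-P_e)}{\mathsf E\nu^G}$$

are orthogonal, with $\mathsf E\psi_G^2=1/\mathsf E\nu^G$. Write $\mathsf E_G$ for expectation over labels reweighted by $\nu^G/\mathsf E\nu^G$. Then $\mathsf E[\psi_G\phi_F]=p^{|F\setminus G|}\,\mathsf E_G[X^{F\setminus G}]$ if $G\subseteq F$, and it is zero otherwise. Define numbers $u_F$ recursively by

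$$\sum_{G\subseteq F}u_G\,\mathsf E_G[X^{F\setminus G}]=\mathsf E[\bar xX^F].\tag{6}$$

The variable $U=\sum_{|G|\le D}u_Gp^{|G|}\psi_G$ satisfies $\mathsf E[U\phi_F]=\mathsf E[\bar x\phi_F]$ whenever $|F|\le D$. These $\phi_F$ span the polynomials of degree at most $D$. By Cauchy–Schwarz,

$$\big(\mathrm{Corr}_D^{(m)}\big)^2\le2k\,\mathsf EU^2=2k\sum_{|F|\le D}\frac{u_F^2\,p^{2|F|}}{\mathsf E\nu^F}.\tag{7}$$

*Only patterns contribute.* We show by induction that $u_F=0$ unless $F$ is a pattern with roots $1,2$. If $F$ does not join the roots, it contains no pattern and the right side of (6) vanishes.

Suppose $F$ joins the roots but is not a pattern. Then $F=F'\sqcup B$, where $B$ is a rootless component or a single edge with at most one non-private vertex. The variable $X^B$ is independent of the labels on $V(F')\cup\{1,2\}$, and every pattern in $F$ lies in $F'$. Subtracting $\mathsf EX^B$ times (6) for $F'$ from (6) for $F$ leaves $u_F=0$.

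*Size of the coefficients.* Let $G\subseteq F$ be patterns. Given the labels on $V(G)$, the event $X^{F\setminus G}=1$ determines all other labels on $V(F)$. Hence $\mathsf E_G[X^{F\setminus G}]\le k^{r(G)-r(F)}$. Also $|\mathsf E[\bar xX^F]|\le k^{-r(F)}$. By (6), $|u_F|k^{r(F)}$ is at most the number of strictly increasing chains of patterns ending in $F$.

The skeleton of each pattern in such a chain is a union of threads of $F$. A chain is therefore specified by the step at which each thread enters. With $y=\mathrm{ex}(F)$, Lemma 7 gives

$$|u_F|\le(3y+1)^{3y+1}k^{-r(F)}\le(4mD)^{4y}k^{-r(F)}.\tag{8}$$

*Number of patterns.* Consider patterns with $\ell\le D$ edges, excess $y$ and rank $r=(m-1)\ell-y$. Each has $r-1$ non-root vertices. The shape of its skeleton is given by the endpoints and lengths of the threads. There is one shape if $y=0$, and there are at most $(4mD)^{12y}$ otherwise. All but at most $2y$ edges contain an unordered set of exactly $m-2$ private vertices. So the number of patterns is at most

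$$(4mD)^{12y}\,(m-2)!^{\,2y-\ell}\,n^{r-1}.\tag{9}$$

*The normalizer.* Put $\bar q=q+pk^{1-m}$. In the expansion

$$\mathsf E\prod_{e\in F}P_e=\sum_{G\subseteq F}q^{\ell-|G|}p^{|G|}k^{-r(G)},$$

the inequality $r(G)\le(m-1)|G|$ gives the lower bound $\bar q^{\,\ell}$. The single term $G=F$ gives the lower bound $p^\ell k^{-r}$. A weighted geometric mean of the two yields

$$\mathsf E\nu^F\ge(1-p-q)^\ell\;\bar q^{\,(t-1)\ell}\,\big(p^\ell k^{-r}\big)^{2-t}.\tag{10}$$

Insert (8)–(10) in (7), and use $n^{m-1}(pk^{1-m})^t\,\bar q^{\,1-t}/(m-2)!=a^td^{1-t}$. This gives

$$\big(\mathrm{Corr}_D^{(m)}\big)^2\le\frac2s\sum_{\ell=1}^D\Big(\frac{a^td^{1-t}}{1-p-q}\Big)^\ell\;\sum_{y\ge0}\Big(\frac{m!^2(4mD)^{20}k^t}n\Big)^y .$$

The last sum is at most two. ∎

To deduce Theorem 3(b), choose $t\in(1,2)$ with $1-1/t=\theta-\epsilon/2$. Since $k\le n^{1-\theta}$, we have $k^t\le n^{1-\epsilon/2}$. So Lemma 12 applies for $D\le n^{\epsilon/50}$. The assumption on $a$ gives

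$$a^td^{1-t}\le d^{-\epsilon/2}\le1-p-q.$$

The last inequality is immediate if $d\ge2^{2/\epsilon}$. Otherwise it holds because $p+q=O(1/s)$ and $d\ge1+\epsilon$. The squared correlation is thus at most $4D/s\le n^{-\epsilon/2}$. ∎

### 5.2. Proof of Theorem 4(b)

Under Gaussian noise, the second moment of a polynomial controls its expected derivatives. The next lemma shows that this remains true for Bernoulli variables, even very sparse ones, if they are seen only through a sufficiently incoherent linear map. Tensor norms in this section are Euclidean.

**Lemma 13.** *Let $W$ be a vector of independent Bernoulli variables with variances at least $\nu>0$. Let $\Pi$ be an orthogonal projection with diagonal entries at most $\mu$, where $45^2D^3\mu\le\nu$. If $f$ is a polynomial of degree at most $D$ with $f(w)=f(\Pi w)$ for all real $w$, then for $1\le j\le D$,*

$$\|\mathsf E\nabla^jf(W)\|\le4\,(D/\nu)^{j/2}\sqrt{\mathsf Ef(W)^2}.$$

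*Proof.* Normalize $\mathsf Ef^2=1$, and let $T_j=\mathsf E\nabla^jf(W)$. Every fiber $y$ of $T_j$ lies in the range of $\Pi$, and so satisfies $y_e^2\le\mu\|y\|^2$. Consequently, setting one index equal to another multiplies the squared norm by at most $\mu$. This can be repeated, since the remaining modes still lie in the range of $\Pi$. In particular, the entries of $T_j$ with distinct indices have norm at least $\sqrt{1-D^2\mu}\,\|T_j\|\ge\|T_j\|/2$.

For $P\in[0,1]$, write

$$\zeta_P(z)=\frac{e^z-1}{1+P(e^z-1)}=\sum_{i\ge1}\zeta_{P,i}\,z^i .$$

We have $\zeta_{P,1}=1$, and $|\zeta_P(z)|\le1$ for complex $|z|\le1/3$. Hence $|\zeta_{P,i}|\le9^{i-1}$. For a Bernoulli variable $B$ of mean $P$ and any polynomial $\varphi$,

$$\varphi(1)-\varphi(0)=\sum_{i\ge1}\zeta_{P,i}\;\mathsf E\varphi^{(i)}(B).$$

Indeed, this holds for $\varphi(w)=e^{zw}$ with $z$ small, and one compares powers of $z$.

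Let $\Delta_e$ be the difference between setting $w_e=1$ and $w_e=0$, and let $P_e=\mathsf EW_e$. For distinct $e_1,\dots,e_j$, independence gives

$$\mathsf E[\Delta_{e_1}\cdots\Delta_{e_j}f]=\sum_{i_1,\dots,i_j\ge1}\Big(\prod_{l=1}^j\zeta_{P_{e_l},i_l}\Big)\,T_{i_1+\dots+i_j}(e_1^{i_1},\dots,e_j^{i_j}),$$

where $e^i$ denotes $i$ repetitions of $e$. By Bessel's inequality in the orthonormal product basis, the left side has norm at most $(j!/\nu^j)^{1/2}$ over ordered distinct tuples. For $j<i\le D$, there are at most $D^{i-j}$ ways to write $i=i_1+\dots+i_j$. Therefore

$$\tfrac12\|T_j\|\le(D/\nu)^{j/2}+\sum_{j<i\le D}(9D\sqrt\mu)^{i-j}\|T_i\|.$$

Since $9D\sqrt{D\mu/\nu}\le1/5$, downward induction on $j$ proves the claim. ∎

We also need the joint cumulants of $\bar x$ with the affinities. They are the symmetric tensors $\kappa_j$ defined by

$$K(z)=\frac{\mathsf E[\bar x\,e^{\langle z,\mathbf W\rangle}]}{\mathsf E[e^{\langle z,\mathbf W\rangle}]}=\sum_{j\ge1}\frac{\langle\kappa_j,z^{\otimes j}\rangle}{j!}.$$

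Multiplying by the denominator and comparing coefficients gives the classical expansion

$$\mathsf E[\bar xf(\mathbf W)]=\sum_{j\ge1}\frac1{j!}\big\langle\kappa_j,\mathsf E\nabla^jf(\mathbf W)\big\rangle\tag{11}$$

for every polynomial $f$.

**Lemma 14.** *Let $j\le D$, and let $F$ be the set of distinct edges among $e_1,\dots,e_j$. Then*

$$|\kappa_j(e_1,\dots,e_j)|\le(9D^2)^j\,p^{|F|}\,k^{1-|V(F)\cup\{1,2\}|}.$$

*Proof.* Cancel the factors $1+q(e^{z_e}-1)$ from the numerator and denominator of $K$. This leaves

$$K(z)=\frac{\mathsf E\big[\bar x\prod_e(1+pX_e\zeta_q(z_e))\big]}{\mathsf E\big[\prod_e(1+pX_e\zeta_q(z_e))\big]}.$$

Set $z_e=0$ outside $F$. If $F$ does not join the roots, the numerator vanishes. If $F$ has a rootless component, the factor of that component cancels. So the cumulant is zero unless $F$ is connected and contains both roots.

Let $\omega(F)=p^{|F|}k^{-r(F)}$. For any tuple, the corresponding derivatives at zero of the numerator and denominator are at most $(9D)^j\omega(F)$ in absolute value. Moreover $\omega(F)\omega(F')\le\omega(F\cup F')$. Apply Leibniz's rule recursively to the product of $K$ and the denominator. This expresses the cumulant as a sum over the at most $j^j$ ordered partitions of $\{1,\dots,j\}$, with each term bounded by $(9D)^j\omega(F)$. For connected $F$ containing the roots, this is the stated bound. ∎

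We now prove Theorem 4(b). If $\alpha<\theta\beta$, it follows from Theorem 3(b). Otherwise $\theta\beta\le\alpha<\alpha_h$, which forces $\theta<1/2$ and $\beta>h-1$. Then $k^2\ge n$. Also $\alpha<\beta$, so $b\sim d$ and

$$qn^{m-h}=n^{\beta-h+1+o(1)},\qquad ps^{m-h}=n^{\alpha-\theta(h-1)+o(1)}.$$

The inequality $\alpha<\alpha_h$ therefore gives

$$\frac{1+ps^{m-h}}{\sqrt{qn^{m-h}}}\le n^{-c}.\tag{12}$$

Let $D\le n^\delta$ with $\delta$ small, and let $f$ be a polynomial of degree at most $D$ in $A^{(h)}$ with $\mathsf Ef^2=1$.

*Derivatives.* Write $A^{(h)}=M\mathbf W$, where $M_{S,e}=\mathbf 1_{\{S\subseteq e\}}$. Let $\Pi$ project on the row space of $M$. By symmetry, its diagonal entries are at most $\binom nh/\binom nm\le Cn^{h-m}$. Given the labels, all variances are at least $q/2$. By (12), Lemma 13 applies conditionally on the labels. Averaging over them gives

$$\|\mathsf E\nabla^jf\|\le4\,(2D/q)^{j/2}.\tag{13}$$

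*The projection.* By Vandermonde's identity,

$$(MM^T)_{S,S'}=\sum_{i=0}^h\binom{n-2h}{m-2h+i}\binom{|S\cap S'|}i .$$

Each matrix $\binom{|S\cap S'|}{i}$ is a Gram matrix, and for $i=h$ it is the identity. Thus $MM^T\succeq\binom{n-2h}{m-h}I$, and

$$\|\Pi^{\otimes j}\kappa_j\|\le(Cn^{h-m})^{j/2}\,\|M^{\otimes j}\kappa_j\|.\tag{14}$$

*Averaged cumulants.* Fix $h$-sets $S_1,\dots,S_j$, and let $R=\{1,2\}\cup S_1\cup\dots\cup S_j$. Sum the bound of Lemma 14 over $e_1\supseteq S_1,\dots,e_j\supseteq S_j$, one edge at a time. An edge can repeat an earlier one in at most $D$ ways, with no further factor. Otherwise it contributes $p$ and has $m-h$ free vertices. Each free vertex is either already present, in at most $mD+2\le s$ ways, or new, in at most $n$ ways with a factor $1/k$. Hence

$$|(M^{\otimes j}\kappa_j)(S_1,\dots,S_j)|\le k^{1-|R|}\big[9D^2\big(D+p(2s)^{m-h}\big)\big]^j.$$

Choosing the vertices of $S_1,\dots,S_j$ one at a time in the same way gives

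$$\sum_{S_1,\dots,S_j}k^{2-2|R|}\le k^{-2}\big(hD+2+n/k^2\big)^{hj}.$$

As $k^2\ge n$, we conclude that

$$\|M^{\otimes j}\kappa_j\|\le k^{-1}\big[CD^C(1+ps^{m-h})\big]^j.\tag{15}$$

The tensor $\mathsf E\nabla^jf$ is fixed by $\Pi^{\otimes j}$. Combining (11)–(15), for small enough $\delta$,

$$|\mathsf E[\bar xf]|\le\frac4k\sum_{j\ge1}\big(CD^Cn^{-c}\big)^j\le\frac4k .$$

Thus $(\mathrm{Corr}_D^{(h)})^2\le32/k$, which tends to zero. ∎

## 6. Concluding Remarks

In the planted partition model, the boundary between polynomial time recovery and low-degree hardness is $a=d^\theta$, for every edge size and density. The order of the tensor that must be retained depends on the number of clusters. With at most $\sqrt n$ clusters, the reduction used by Ghoshdastidar & Dukkipati (2015) already attains the optimal exponent. With polynomially more clusters, a mode can be contracted without loss in the exponent only while the entries of the resulting tensor have mean at most $n^{o(1)}$. Once that mean is a power of $n$, the required signal grows by its $(1/2-\theta)$-th power.

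Our results assume known parameters and classes of equal expected size and density. Unequal classes remain open, as does the derivation of these lower bounds from a standard average-case hardness assumption.
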